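# The Exact Exponent of Monotone Inference in Treewidth-Bounded Bayesian Networks with Symmetric Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case size of monotone inference circuits for Boolean Bayesian networks with $n$ nodes, *unmoralized* treewidth at most $k$ and $r$-symmetric conditional probability tables. For every fixed $r\ge 1$, this size is $\Theta(n^{2rk})$ when $k\in\{2,3\}$, and $\Theta(n^{r(2k+1)})$ for every fixed $k\ge 4$. The lower bounds need no complexity assumption. They hold for exact probability computation by sums and products and, under soft observations, for most probable explanations and multiplicative approximation. They also hold for probabilistic circuits that approximate a posterior within any fixed total variation distance below 1. Thus the factor 2 in the exponent of the $O(n^{2k+3})$ algorithm of Rosenkrantz, Marathe, Ravi and Vullikanti is unavoidable for monotone circuits. If negative constants are allowed, size $O(n^{r(k+1)})$ suffices for probability computation.

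## 1 INTRODUCTION

A Bayesian network (BN) describes a distribution by a directed acyclic graph and a conditional probability table (CPT) at each node. The junction tree method (Lauritzen and Spiegelhalter, 1988) is efficient when the moralized graph has small treewidth, a condition that excludes nodes with many parents.

Rosenkrantz et al. (2014) showed that such nodes can be allowed if each CPT is *$r$-symmetric*. This means that the parents fall into $r$ classes and only the number of 1s in each class matters. Their dynamic program runs on a tree decomposition of the unmoralized graph and stores partial counts, called signatures. For $r=1$ and treewidth $k$, it takes $O(n^{2k+3})$ time.

The tables of that algorithm have only $O(n^{k+1})$ entries. The factor 2 in the exponent arises where two tables are combined by trying all pairs of signatures. One may hope to avoid this step by choosing another order of computation, by introducing auxiliary nodes as in parent divorcing (Olesen et al., 1989), or by compiling the network so as to exploit determinism. These methods, like the original algorithm, yield *monotone circuits*, which only add, multiply and maximize nonnegative numbers. We find exactly how much such circuits can gain.

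**Our Contributions:** For $k\ge2$, define

$$\eta(k)=\begin{cases}2k & \text{if } k\in\{2,3\},\\ 2k+1 & \text{if } k\ge 4.\end{cases}$$

Fix $k\ge 2$ and $r\ge 1$, and consider $n$-node Boolean BNs of unmoralized treewidth at most $k$ with $r$-symmetric CPTs.

1. Every such BN has monotone circuits of size $O(n^{r\eta(k)})$ for the probability of an observation and for the probability of its most probable explanation (Theorem 3.2).

2. For some such BNs, every monotone sum-product circuit that returns the probability of each observation has size $\Omega(n^{r\eta(k)})$. Under soft observations, the bound extends to most probable explanations and to approximation within any finite factor (Theorem 4.7). For $r=1$, the hard BNs consist only of fair coins and threshold functions.

3. For some such BNs and one fixed observation, every probabilistic circuit within total variation distance $1-\varepsilon$ of the posterior has size $\Omega(\varepsilon^3n^{r\eta(k)})$ (Theorem 4.8).

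For $r=1$, monotone circuits can therefore lower the exponent $2k+3$ by exactly 3 when $k\in\{2,3\}$, and by exactly 2 when $k\ge4$. The circuits in our lower bounds may be tailored to the numerical CPTs and need not follow any tree decomposition. Monotonicity is essential: the decomposition of Savicky and Vomlel (2007), which uses negative numbers, gives size $O(n^{r(k+1)})$ for probability computation (Proposition 3.3).

Section 2 fixes the model and reviews earlier work. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists the questions that remain.

## 2 DEFINITIONS AND PREVIOUS WORK

### 2.1 BAYESIAN NETWORKS

Let $G(V,E)$ be a BN with $n$ Boolean nodes. A **root** is a node without parents. A **configuration** is a vector $x\in\{0,1\}^V$, and an **observation** $c_O$ assigns values to a possibly empty set $O\subseteq V$. Throughout, $k\ge2$ and $r\ge1$ are fixed, and asymptotic notation hides factors that depend only on them. We write $[a]=\{1,\dots,a\}$.

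**Definition 2.1** *The CPT of $v$ is **$r$-symmetric** if the parents of $v$ can be split into $r$ possibly empty classes so that the conditional probability of $v=a$ has the form $T_v(a\mid\tau)$. Here the **count vector** $\tau\in\mathbb N^r$ gives the number of 1-valued parents in each class.*

We put $T_v(a\mid\tau)=0$ for count vectors that cannot occur. A **threshold node** equals 1 exactly when at least a specified number of its parents do. AND, OR and copy nodes are threshold nodes.

Following Darwiche (2003), we introduce **indicators** $\lambda_{v,0},\lambda_{v,1}$ for each node and set

$$P_G(\lambda)=\sum_x \Pr\{x\}\prod_{v\in V}\lambda_{v,x(v)} .$$

Let $P_G^{\max}$ be the same expression with a maximum in place of the sum. An observation is encoded by setting the indicators that contradict it to 0 and all others to 1. Then $P_G$ is the probability of the observation (the PROB problem), and $P_G^{\max}$ is the probability of its most probable explanation (the MPE problem).

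A **soft observation** is any $\lambda\in[0,1]^{2n}$. It amounts to giving each node $v$ one extra child, observed to be 1, whose CPT has the entries $\lambda_{v,0}$ and $\lambda_{v,1}$.

### 2.2 TREEWIDTH

Treewidth always refers to the undirected graph underlying $G$, without moralization. To **eliminate** a vertex is to make its neighbors pairwise adjacent and then delete it. We use the standard fact that a graph has treewidth at most $k$ if and only if its vertices can be eliminated in an order in which each has at most $k$ neighbors at its turn. In particular, $|E|\le kn$.

### 2.3 CIRCUITS

**Definition 2.2** *(a) A **monotone circuit** is an acyclic circuit whose inputs are indicators or nonnegative constants, and whose gates are binary $+$, $\times$ and $\max$. Its **size** is its number of gates. It is a **sum-product circuit** if it has no $\max$ gate.*

*(b) The **scope** of a gate is the set of nodes whose indicators occur below it. A **probabilistic circuit** is a monotone sum-product circuit in which the inputs of each sum have equal scopes, the inputs of each product have disjoint scopes, and the output has scope $V$. Its values on the configurations must sum to 1.*

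**Example:** Run the algorithm of Rosenkrantz et al. (2014) with the empty observation, multiplying each CPT entry for $v=a$ by $\lambda_{v,a}$. The operations performed form a monotone sum-product circuit for $P_G$. So do those of the junction tree method, with or without parent divorcing. □

A **DNNF** is a Boolean circuit over literals, with binary AND and OR gates, in which the inputs of each AND have disjoint scopes.

A **parse tree** of a gate is obtained by unfolding the circuit below it, keeping both inputs at each product and one input at each sum or maximum. We discard trees that contain the constant 0. The **term** of a parse tree is the *set* of indicators at its leaves. A term **mentions** $v$ if it contains an indicator of $v$. For a configuration $x$, let $\Lambda(x)=\{\lambda_{v,x(v)}:v\in V\}$.

**Definition 2.3** *A monotone circuit **generates** a set $\Omega$ of configurations if the terms of the parse trees of its output are exactly the sets $\Lambda(x)$, $x\in\Omega$.*

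### 2.4 OTHER RELATED WORK

The closest lower bounds we know of come from knowledge compilation and algebraic complexity. For constraint systems with $w$ states per constraint and incidence treewidth $k$, de Colnet et al. (2024) count models with $O(w^{2k})$ operations per variable or constraint. They also give systems of incidence treewidth $O(k)$ whose structured deterministic DNNFs have size $(n/k)^{\Omega(k)}$. Mengel (2016) proves an $n^{\Omega(k)}$ bound on DNNF size for modular incidence treewidth $k$. Neither lower bound determines the constant in the exponent.

Komarath et al. (2020) show that the homomorphism polynomial of a pattern of treewidth $k$ has monotone complexity $\Theta(n^{k+1})$. There the complexity is the size of one table, whereas in our setting it is almost the square of that size. Convolution of *arbitrary* tables has long been known to need quadratically many monotone operations (Schnorr, 1976). That fact does not settle our question, since a circuit need not compute the tables at all.

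Tight bounds for related counting problems have been derived from the Strong Exponential Time Hypothesis (Marx et al., 2021). Recent preprints report that even the weaker Exponential Time Hypothesis is false (see Brunner et al., 2026), which adds to the interest of unconditional bounds. Lower bounds for approximate representations appear in Martens and Medabalimi (2014) and Leland and Choi (2025). They concern other distributions and do not give exponents in terms of treewidth.

Several of our tools are borrowed. Section 3 uses bucket elimination (Dechter, 1999), with partial counts as in Zhang and Poole (1996) and Rosenkrantz et al. (2014). Splitting a parse tree into three parts at a product gate, and passing to the terms of lowest degree, go back to Jerrum and Snir (1982). Bova et al. (2016) develop the corresponding method for DNNFs. Counting even subgraphs is familiar from lower bounds for Tseitin formulas, and our use of Hölder's inequality follows the usual proof of Young's convolution inequality. The new ingredients are the hard networks, the three-color bounds of Section 4.2, and the accounting that makes the upper bound meet them.

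## 3 SMALLER CIRCUITS FOR TREEWIDTH-BOUNDED BNs WITH SYMMETRIC CPTs

### 3.1 OVERVIEW

We eliminate the nodes in an order as in Section 2.2, keeping tables indexed by signatures. Two observations give the savings. Between eliminations, each table involves at most $k$ nodes. Also, a table can hold large counts only after absorbing many edges, so few combinations are expensive.

### 3.2 INFORMATION MAINTAINED BY THE ALGORITHM

A **factor** $F$ has a **boundary** $S$ of uneliminated nodes, a set $H$ of eliminated nodes, and a set $A$ of edges. All edges in $A$ have both ends in $S\cup H$, and all edges incident with $H$ belong to $A$.

For $\alpha\in\{0,1\}^S$ and a signature $\sigma:S\to\mathbb N^r$, the factor has the entry

$$F[\alpha,\sigma]=\sum_\beta\ \prod_{w\in H}\lambda_{w,\beta(w)}\,T_w(\beta(w)\mid\tau_w).$$

Here $\tau_w$ is the count vector, under $\alpha\cup\beta$, of those parents of $w$ that are joined to $w$ by edges of $A$. The sum is over all $\beta\in\{0,1\}^H$ such that $\tau_v=\sigma(v)$ for every $v\in S$.

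Initially there is one factor for each edge, with that edge as $A$ and its two ends as $S$. There is also one factor for each node $v$, with $S=\{v\}$ and $A=\emptyset$. These factors have $H=\emptyset$ and constant entries. Their number is $N\le(k+1)n$. At all times, the sets $A$ partition $E$ and the sets $H$ partition the eliminated nodes.

The **mass** of a factor is the number of initial factors absorbed into it. No coordinate of a signature with a nonzero entry exceeds the mass, and we store only signatures within this range.

### 3.3 DESCRIPTION OF THE ALGORITHM

We use two operations.

**Product.** For factors $F$ and $F'$, take the unions of their respective sets. For each $\alpha\in\{0,1\}^{S\cup S'}$ and each pair $\sigma,\sigma'$, add
$$F[\alpha|S,\sigma]\cdot F'[\alpha|S',\sigma']$$
to the new entry $[\alpha,\sigma+\sigma']$, where signatures are extended by zeros. If the masses are $m$ and $m'$, this takes $O(m^{r|S|}\,m'^{\,r|S'|})$ gates.

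**Removal.** Suppose that $F$ is the only factor with $v$ in its boundary. Then $A$ contains every edge at $v$. Move $v$ to $H$ and form the entries
$$\sum_{a,\tau}\lambda_{v,a}\,T_v(a\mid\tau)\,F[(\alpha,a),(\sigma,\tau)].$$
If $|S|\le k+1$, this takes $O(n^{r(k+1)})$ gates.

Both operations preserve the meaning of the entries, by distributivity. To eliminate $v$, we multiply all factors with $v$ in their boundary and then remove $v$. By induction, between eliminations each boundary is a clique of at most $k$ nodes in the current graph. Hence the boundaries involved lie in the set $B_v$ consisting of $v$ and its current neighbors, and $|B_v|\le k+1$. The order of the products depends on $k$.

**Case 1: $k\ge4$.** Multiply the factors one at a time. Every product has $|S|+|S'|\le 2k+1$.

**Case 2: $k\in\{2,3\}$.** If $|B_v|\le k$, put all the factors in one group. Otherwise each boundary omits one of the $k$ neighbors of $v$, and we group the factors by an omitted neighbor. Multiplying within groups leaves at most $k$ factors, each with a boundary of size at most $k$. If at most two remain, multiply them and remove $v$. All these products have $|S|+|S'|\le2k$.

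If three remain, then $k=3$. Multiply two of them to obtain $F$, and call the third $F'$. Now $|S|\le4$ and $|S'|\le3$, and we merge the last product with the removal. Let $\sigma$ and $\sigma'$ range over signatures on $S\setminus\{v\}$ and $S'\setminus\{v\}$. With $O(n^{4r})$ gates, compute

$$\widetilde F[\alpha',\sigma',\tau]=\sum_{\tau'}T_v(\alpha'(v)\mid\tau+\tau')\,F'[\alpha',(\sigma',\tau')]$$

for all $\alpha'$, $\sigma'$ and $\tau\in\{0,\dots,m\}^r$. Then, for all $\alpha,\sigma,\sigma',\tau$, add

$$\lambda_{v,\alpha(v)}\cdot F[\alpha|S,(\sigma,\tau)]\cdot\widetilde F[\alpha|S',\sigma',\tau]$$

to the entry indexed by $\alpha$ without $v$ and by $\sigma+\sigma'$. This **merged product** takes $O(m^{4r}m'^{\,2r})$ gates.

After all eliminations, at most $n$ factors remain, all with empty boundary. The product of their entries is $P_G$.

### 3.4 SIZE ANALYSIS

**Lemma 3.1** *The construction uses $O(n^{r\eta(k)})$ gates.*

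**Proof:** During the eliminations, each product or merged product costs $O(m^{ra}m'^{\,ra'})$ for some $a,a'\ge1$ with $a+a'\le\eta(k)$. This is $O(mm'N^{r\eta(k)-2})$. Each pair of initial factors is brought together at most once, so the numbers $mm'$ sum to at most $N^2$. The products therefore cost $O(N^{r\eta(k)})$ in total.

The removals and the tables $\widetilde F$ cost $O(n^{r(k+1)+1})$ in total. This is $O(n^{2rk})$, since $r(k-1)\ge1$. ■

Once identically zero entries are dropped, each entry of a factor has scope $H$, so we obtain a probabilistic circuit. The construction uses only the laws of a commutative semiring, so it remains valid with maxima in place of sums. We have proved the following.

**Theorem 3.2** *For fixed $k\ge2$ and $r\ge1$, every $n$-node BN $G$ of treewidth at most $k$ with $r$-symmetric CPTs has a probabilistic circuit of size $O(n^{r\eta(k)})$ computing $P_G$. Replacing its sums by maxima gives a circuit for $P_G^{\max}$.* ■

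For comparison, we record what the method of Savicky and Vomlel (2007) gives in this setting.

**Proposition 3.3** *Under the same assumptions, $P_G$ has a circuit of $O(n^{r(k+1)})$ sums and products if negative constants are allowed.*

**Proof:** Let $d_v$ be the indegree of $v$. Tensor powers of an invertible Vandermonde matrix are invertible, so there are real numbers $\gamma_{v,a}(z)$ with

$$T_v(a\mid\tau)=\sum_{z\in[d_v+1]^r}\gamma_{v,a}(z)\prod_{\rho=1}^r z_\rho^{\tau_\rho}\qquad\text{for all }\tau\in\{0,\dots,d_v\}^r .$$

Give $v$ the states $(a,z)$, with weights $\lambda_{v,a}\gamma_{v,a}(z)$. If $w$ is a parent of $v$ in class $\rho$, give the edge $(w,v)$ the weight $z_\rho^{x(w)}$. Then $P_G$ is the partition function of a pairwise model on the same graph. Node $v$ has $q_v=2(d_v+1)^r$ states, and $\sum_vq_v=O(n^r)$.

Apply ordinary variable elimination. It handles $O(n)$ tables, each on at most $k$ nodes, so merging tables on identical node sets costs $O(n^{rk+1})$ in total. After such merging, the elimination of $v$ involves $O(1)$ tables and costs $O(\prod_{w\in B_v}q_w)$. The sets $B_v$ are distinct, so these costs sum to $O((\sum_wq_w)^{k+1})=O(n^{r(k+1)})$. ■

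## 4 HARDNESS RESULTS

### 4.1 OVERVIEW

The hard BN is built around a graph of constant size with a center and several legs. Each leg contributes counts to $k$ central nodes. For $k\le3$, three legs are attached to the same $k$ nodes. For $k\ge4$, five legs are attached to five different $k$-subsets of $k+1$ nodes. The five legs yield the extra unit in the exponent, and five such subsets exist only when $k\ge4$.

A product gate divides a parse tree into three parts: its two inputs and the remainder. We view these parts as colors. Section 4.2 shows that every balanced coloring imposes many constraints. Sections 4.3 and 4.4 turn this into a bound on the number of configurations that one gate can serve.

### 4.2 THE BASE GRAPH AND ITS COLORINGS

Put $\kappa=rk$, and define a number $J$ and index sets $I_1,\dots,I_J\subseteq I$ as follows.

- If $k\in\{2,3\}$, let $J=3$ and $I_1=I_2=I_3=I=[k]\times[r]$.
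- If $k\ge4$, let $J=5$, $I=[k+1]\times[r]$ and $I_j=\{(a,\rho)\in I:a\ne j\}$.

In both cases,

$$|I_j|=\kappa,\qquad I_j\cup I_{j'}=I\ \text{ for } j\ne j',\qquad \kappa+|I|=r\eta(k). \tag{1}$$

We call the vertices of the base graph $\Gamma(W,L)$ **points** and its edges **links**. There is a **center** $h_i$ for each $i\in I$. For each $j\in[J]$, **leg** $j$ consists of $2\kappa$ **probes** and a **relay** $w_{j,i}$ for each $i\in I_j$. The relay $w_{j,i}$ is linked to $h_i$ and to every probe of leg $j$.

**Example:** For $k=2$ and $r=1$, there are two centers and three legs. Each leg has two relays and four probes. Thus $\Gamma$ has 20 points and 30 links. □

**Definition 4.1** *A set of points **controls** a leg if it contains more than $\kappa$ of that leg's probes. It is **heavy** if it controls more than $J/2$ legs, and **light** otherwise. A coloring $\chi:W\to\{1,2,3\}$ is **balanced** if its three color classes are light.*

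The set $W$ is heavy, and sets of at most one point are light. Subsets of light sets are light. Two disjoint sets cannot both be heavy.

We identify sets of links with vectors in $\mathbb F_2^L$.

**Lemma 4.2** *Let $\chi$ be balanced, and color the links arbitrarily with $1,2,3$. Let $Z$ be the space of link sets $\phi$ such that, for each point $p$ and each color $c\ne\chi(p)$, the number of links of $\phi$ at $p$ with color $c$ is even. Then $\dim Z\le|L|-r\eta(k)$.*

**Proof:** Let $O_c$ be the set of legs controlled by color $c$, and let $U$ be the set of remaining legs. We choose one path of two links through each relay.

Suppose $j\in U$. Sort the probes of leg $j$ by color and pair the $t$-th with the $(t+\kappa)$-th, for $t\in[\kappa]$. No color has more than $\kappa$ probes, so each pair has two different colors. Join the $\kappa$ pairs through distinct relays of the leg. Call these paths *bridges*.

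Suppose $j\in O_c$. Assign distinct probes of color $c$ in leg $j$ to its $\kappa$ relays. For each $i\in I_j$, take the path from the assigned probe through $w_{j,i}$ to $h_i$. Call these paths *spokes*.

The chosen paths share no links, and each probe or relay lies on at most one of them. Let $\Phi$ be their span, and consider $\phi\in\Phi\cap Z$. At a probe on a path of $\phi$, exactly one link of $\phi$ is present, so that link has the color of the probe. At the relay of the path, exactly two links are present. Their colors are equal, since otherwise one of them would differ from the relay's color and occur once.

It follows that $\phi$ contains no bridge, and that its spokes in legs of $O_c$ have color $c$. Put $I(c)=\bigcup_{j\in O_c}I_j$. The coordinates of $\phi$ in the basis of paths satisfy these equations:

- The coordinate of each bridge is zero.
- For each $c$ and each $i\in I(c)$ with $\chi(h_i)\ne c$, the coordinates of the spokes from legs of $O_c$ to $h_i$ sum to zero.

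The equations involve disjoint nonempty sets of coordinates, so they are independent. Each center has just one color, so their number is at least

$$\kappa|U|+\sum_{c=1}^3|I(c)|-|I|. \tag{2}$$

By balance, $|O_c|\le(J-1)/2\le2$. Let $q$ be the number of colors that control two legs. By (1), expression (2) equals $\kappa(J-2q)+(q-1)|I|$.

If $J=3$, then $q=0$ and $|I|=\kappa$, so this is $\kappa+|I|$. If $J=5$, then $q\le2$ and $|I|\le2\kappa$, so it is
$$\kappa+|I|+(2-q)(2\kappa-|I|)\ \ge\ \kappa+|I|.$$

Hence $\Phi\cap Z$ has codimension at least $r\eta(k)$ in $\Phi$. The codimension of $Z$ in $\mathbb F_2^L$ is at least as large. ■

Let $b\ge1$ and $M=2^b$. A **labeling** $u$ assigns a number $u_\ell\in\{0,\dots,M-1\}$ to each link. Its **bit** $(\ell,d)$, for $0\le d<b$, is the coefficient of $2^d$ in $u_\ell$. The **load** of a point $p$ is $\mathrm{load}_p(u)=\sum_{\ell\ni p}u_\ell$.

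**Lemma 4.3** *Let $\chi$ be balanced, and color the bits $(\ell,d)$ arbitrarily with $1,2,3$. Write $u\sim_c u'$ if $u$ and $u'$ agree on every bit not of color $c$ and give the same load to every point not of color $c$. Let $D_c$ be the largest size of a class of $\sim_c$. Then*

$$D_1D_2D_3\le M^{|L|-r\eta(k)}.$$

**Proof:** For each position $d$, give the link $\ell$ the color of the bit $(\ell,d)$. Let $Z_d$ be the resulting space in Lemma 4.2. Its defining conditions treat the colors separately. Thus $Z_d=Z_{d,1}\oplus Z_{d,2}\oplus Z_{d,3}$, where $Z_{d,c}$ consists of the members that use only links of color $c$.

Suppose that $u\sim_cu'$ and that they agree in all positions below $d$. Let $\phi$ be the set of links on which they differ in position $d$. All these links have color $c$. If $\chi(p)\ne c$, reducing $\mathrm{load}_p(u)=\mathrm{load}_p(u')$ modulo $2^{d+1}$ shows that $\phi$ has an even number of links at $p$. So $\phi\in Z_{d,c}$.

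Within a class of $\sim_c$, there are therefore at most $|Z_{d,c}|$ choices for position $d$ once the lower positions are fixed. Hence $D_c\le\prod_d|Z_{d,c}|$, and

$$D_1D_2D_3\le\prod_d|Z_d|\le2^{b(|L|-r\eta(k))}.\qquad■$$

### 4.3 CONSTRUCTION OF THE NETWORK

Let $K=|L|M$, which exceeds every load. In the BN $G_b$, all roots are fair coins and all other nodes are deterministic. Certain nodes are designated as the **inputs** of each point.

**Part 1: Bits.** There is a root for each bit $(\ell,d)$, so these roots encode a labeling $u$. For each end $p$ of $\ell$, the root has $2^d$ children that copy it and are inputs of $p$. Exactly $\mathrm{load}_p(u)$ of the copies belonging to $p$ equal 1.

**Part 2: Counters.** Each point $p$ has its own sequence of roots
$$y_0,z_0,y_1,z_1,\dots,y_K,z_K.$$
Every two consecutive roots have two common children, their AND and their OR. The AND of $y_t$ and $z_t$ is **marker** $t$ of $p$. The roots $y_1,\dots,y_K$ are the remaining inputs of $p$.

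**Part 3: Hubs.** Partition the points into blocks. For each $a$, the $r$ centers $h_{(a,\rho)}$ form a block. For each $j$ and each $a$ occurring in $I_j$, the $r$ relays $w_{j,(a,\rho)}$ form a block. Each probe is a block by itself. Every block has a **hub** node whose parents are the inputs of its points, with one class per point. The hub is 1 exactly when each point of the block has at least $K$ inputs equal to 1.

All CPTs are $r$-symmetric. For $r=1$, every nonroot is a threshold node.

Let $c_O$ be the observation that sets all hubs and OR nodes to 1, all AND nodes other than markers to 0, and $y_0=z_K=1$ in every counter. Let $\Omega$ be the set of all configurations of positive probability.

Consider a member of $\Omega$ that extends $c_O$. In each counter, $z_t=1-y_{t+1}$ for $t<K$, and therefore $1=y_0\ge y_1\ge\dots\ge y_K$. So the counter of $p$ holds a number $t\in\{0,\dots,K\}$ in unary, namely the last index with $y_t=1$. Marker $t$ is then the only marker of $p$ equal to 1, and we call it **active**. The hub requires

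$$\mathrm{load}_p(u)+t\ge K. \tag{3}$$

**Definition 4.4** *A configuration in $\Omega$ is **tight** if it extends $c_O$ and has equality in (3) at every point. The set of tight configurations is $\Omega^*$.*

Each labeling extends to exactly one tight configuration, so $|\Omega^*|=M^{|L|}$. In a tight configuration, the active marker of a point determines its load.

**Lemma 4.5** *(a) $G_b$ has $\Theta(M)$ nodes and treewidth at most $k$.*

*(b) No two members of $\Omega$ differ at exactly one node.*

*(c) Suppose two tight configurations exchange their values on some set of nodes, and both results lie in $\Omega$. Then both results are tight.*

**Proof:** (a) The node count follows because $\Gamma$ has constant size. For the treewidth, first eliminate the copies, AND nodes and OR nodes. Next eliminate the roots of each counter in sequence, and then the bit roots. Each of these nodes has at most two neighbors at its turn. For a counter root they are the hub and the next root, and for a bit root they are two hubs.

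Only hubs remain, and two are adjacent only if a link joins their blocks. Eliminate the probe hubs, each of which is adjacent to the $k$ relay hubs of its leg. Then eliminate the relay hubs, leg by leg. At its turn, the $t$-th relay hub of a leg is adjacent to $k-t$ relay hubs and $t$ center hubs. At most $k+1$ center hubs are left.

(b) Changing only a nonroot violates its CPT. Changing only a bit root violates the CPT of a copy. Changing only a counter root violates the CPT of an AND or an OR, since the AND and the OR of two bits sum to the sum of those bits.

(c) Both results extend $c_O$, so each has at least $K$ inputs equal to 1 at every point. Together they have exactly $2K$, as the original pair did. ■

Given a sufficiently large $n$, take the largest $b$ for which $G_b$ has at most $n$ nodes. Add childless copies of one bit root until there are exactly $n$ nodes. This preserves all the properties above, and $M=\Theta(n)$. Call the resulting BN $G$.

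### 4.4 LOWER BOUND FOR MONOTONE CIRCUITS

**Lemma 4.6** *A monotone circuit that generates $\Omega$ has at least $M^{r\eta(k)}$ product gates.*

**Proof:** Let $g$ be a product gate that occurs in a parse tree of the output. Let $\mathcal A_1$ and $\mathcal A_2$ be the families of terms of the parse trees of its two inputs. Let $\mathcal A_3$ be the family of terms that remain when the subtree at one occurrence of $g$ is removed from a parse tree of the output.

The three parts of a parse tree can be chosen independently. So for any $A_c\in\mathcal A_c$, we have $A_1\cup A_2\cup A_3=\Lambda(x)$ for some $x\in\Omega$. Let $R_g\subseteq\Omega$ be the set of configurations obtained in this way.

Let $S_c$ be the set of nodes mentioned by some term of $\mathcal A_c$ and by no term of the other two families. The values of $x$ on $S_c$ depend only on $A_c$. Every node outside $S_1\cup S_2\cup S_3$ is mentioned in at least two families. Mentions in different families give it the same value, since they can be combined in one set $\Lambda(x)$. Hence all its mentions agree, and it is constant on $R_g$. It follows that exchanging the values of two members of $R_g$ on a set $S_c$ produces two members of $R_g$.

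Now fix a tight configuration $x^*$ and a parse tree with term $\Lambda(x^*)$. Associate with each vertex of this tree the set of points whose active marker in $x^*$ is mentioned in its subtree. This set is heavy at the top and light at the leaves. A lowest vertex with a heavy set is an occurrence of a product gate $g$, and $x^*\in R_g$. Let $A_1,A_2,A_3$ be the terms of the three parts at this occurrence.

Give a point color 1 if its active marker is mentioned in $A_1$. Give it color 2 if the marker is mentioned in $A_2$ but not in $A_1$, and color 3 otherwise. The first two classes are light by the choice of the vertex. The third is light because it is disjoint from a heavy set. So this coloring $\chi$ is balanced.

The active marker of $p$ is mentioned in $A_{\chi(p)}$. It therefore lies outside $S_c$ whenever $c\ne\chi(p)$. Give a bit color $c$ if its root is in $S_c$, and color the remaining bits arbitrarily.

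Let $x\in R_g$ be tight. Let $x^c$ agree with $x$ on $S_c$ and with $x^*$ elsewhere. By the exchange property of $R_g$ and Lemma 4.5(c), $x^c$ is tight. It agrees with $x^*$ on all bits not of color $c$. At each point not of color $c$, it has the same active marker as $x^*$, and hence the same load. Thus its labeling is $\sim_c$-equivalent to that of $x^*$, which leaves at most $D_c$ possibilities for $x^c$.

The configurations $x^1,x^2,x^3$ determine $x$. By Lemma 4.3, $R_g$ contains at most $M^{|L|-r\eta(k)}$ tight configurations. We have shown that each of the $M^{|L|}$ tight configurations lies in a set $R_g$ with this property, and the bound follows. ■

**Theorem 4.7** *Fix $k\ge2$ and $r\ge1$. For every sufficiently large $n$, there is an $n$-node BN $G$ of treewidth at most $k$ with $r$-symmetric CPTs for which each of the following has size $\Omega(n^{r\eta(k)})$:*

*(a) every monotone sum-product circuit that returns the probability of each observation;*

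*(b) every monotone circuit whose value, on all soft observations, is within a factor $C$ of $P_G$, or within a factor $C$ of $P_G^{\max}$, where $C$ is finite and may depend on $n$;*

*(c) every DNNF that accepts exactly the configurations of positive probability.*

*For $r=1$, all roots of $G$ are fair coins and all other nodes are threshold nodes.*

**Proof:** We use the BN of Section 4.3 and reduce each case to Lemma 4.6.

(a) The output is a sum over parse trees of monomials with positive coefficients. Call a term *conflicting* if it contains both indicators of some node. Conflicting terms vanish on complete configurations.

A nonconflicting term that omitted a node would make the output positive on two configurations differing only there, contrary to Lemma 4.5(b). So every nonconflicting term is some $\Lambda(x)$. Evaluating at $x$ shows that the coefficients of the parse trees with term $\Lambda(x)$ sum to $\Pr\{x\}$. Over all $x$, these coefficients sum to 1.

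The empty observation sets every indicator to 1 and has probability 1. So the coefficients of *all* parse trees also sum to 1. There are therefore no conflicting terms, and the circuit generates $\Omega$.

(b) Replace every maximum by a sum. By induction over the gates, this changes the output by at most a finite factor independent of $\lambda$. Also, $P_G^{\max}\le P_G\le2^nP_G^{\max}$. We thus have a sum-product circuit for a polynomial $f$ that is within a finite factor of $P_G$ on $[0,1]^{2n}$.

Setting both indicators of $v$ to 0 and all others to 1 makes $P_G$ vanish. So every monomial of $f$ mentions every node. All monomials therefore have degree at least $n$, and those of degree $n$ have the form $\prod_v\lambda_{v,x(v)}$.

Next set the indicators in $\Lambda(x)$ to $\delta$ and the others to 0, so that $P_G=\Pr\{x\}\delta^n$. Letting $\delta\to0$ shows that the monomial of $x$ occurs in $f$ if and only if $x\in\Omega$.

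Remove the gates that are identically zero. At each sum whose inputs have different minimum degrees, keep only the input with the smaller one. Every gate now computes the lowest-degree part of its former polynomial. The resulting circuit generates $\Omega$.

(c) Read AND as product, OR as sum and literals as indicators. No term is conflicting, because the inputs of each AND have disjoint scopes. A configuration $x$ is accepted exactly when $\Lambda(x)$ contains the term of a parse tree of the output. By Lemma 4.5(b), each such term mentions all nodes. So the circuit generates $\Omega$. ■

### 4.5 APPROXIMATING A POSTERIOR

Let $G^=$ be obtained from $G$ by replacing "at least $K$" with "exactly $K$" at the hubs. The graph is unchanged and the CPTs remain $r$-symmetric. The posterior $\pi$ of $G^=$ given $c_O$ is uniform on $\Omega^*$. We use the identity $1-d_{TV}(\mu,\pi)=\sum_x\min(\mu(x),\pi(x))$ for total variation distance.

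**Theorem 4.8** *Fix $k\ge2$ and $r\ge1$, and let $0<\varepsilon\le1$. A probabilistic circuit whose distribution $\mu$ satisfies $d_{TV}(\mu,\pi)\le1-\varepsilon$ has at least*
$$3^{-|W|}\varepsilon^3M^{r\eta(k)}=\Omega(\varepsilon^3n^{r\eta(k)})$$
*product gates.*

**Proof:** Suppose there are $s$ product gates. In a probabilistic circuit, each parse tree of a gate mentions each node of its scope at exactly one leaf. The *weight* of a parse tree is the product of its constants, and $\mu(x)$ is the total weight of the output's parse trees with term $\Lambda(x)$.

Let $g$ be a product gate with nonempty scope. It occurs at most once in any parse tree. Let $S_1,S_2$ be the scopes of its inputs, and let $S_3=V\setminus(S_1\cup S_2)$. The total weight of the output's parse trees that contain $g$ and have term $\Lambda(x)$ factors as

$$f_1(x|S_1)\,f_2(x|S_2)\,f_3(x|S_3),$$

where the nonnegative functions $f_c$ sum the weights of the three parts.

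Call a coloring $\chi$ *critical* if its classes 1 and 2 are light and their union is heavy. Critical colorings are balanced. For such a $\chi$, let $f_c^\chi$ agree with $f_c$ on those assignments to $S_c$ in which each point of color $c$ has exactly one 1-valued marker in $S_c$ and every other point has none. Let $f_c^\chi$ be zero elsewhere.

Suppose that each point has exactly one 1-valued marker in $x$. In a parse tree with term $\Lambda(x)$, associate sets of points with the vertices as in Lemma 4.6. The vertices with heavy sets form a path from the top, because disjoint sets cannot both be heavy. The end of this path is a product gate $g$, and the positions of the markers determine a critical coloring $\chi$. The parse tree is counted by $f_1^\chi f_2^\chi f_3^\chi$ for exactly this pair $(g,\chi)$.

Hence the sum of $f_1^\chi f_2^\chi f_3^\chi$ over all pairs $(g,\chi)$ equals $\mu(x)$ for such $x$, and equals zero for all other $x$. Discard the summands that vanish identically and normalize the others. On $\Omega^*$ we obtain

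$$\mu=\sum_\nu\theta_\nu\,\mu_{\nu,1}\,\mu_{\nu,2}\,\mu_{\nu,3},\qquad\sum_\nu\theta_\nu\le1. \tag{4}$$

Here $\nu$ ranges over at most $3^{|W|}s$ pairs $(g,\chi)$, and $\mu_{\nu,c}$ is a distribution on the assignments to the corresponding set $S_c$.

Fix $\nu=(g,\chi)$ and write $\mu_c=\mu_{\nu,c}$. Let $X$ be the set of tight configurations on which $\mu_1\mu_2\mu_3$ is positive. Color each bit by the set $S_c$ containing its root. In a member of $X$, the active marker of $p$ lies in $S_{\chi(p)}$. So two members of $X$ that agree outside $S_c$ have $\sim_c$-equivalent labelings. Consequently,

$$\sum_{X}\mu_2\mu_3\le D_1,\qquad\sum_{X}\mu_1\mu_3\le D_2,\qquad\sum_{X}\mu_1\mu_2\le D_3 .$$

Hölder's inequality and Lemma 4.3 now give

$$\begin{aligned}\sum_{\Omega^*}(\mu_1\mu_2\mu_3)^{2/3}&=\sum_X(\mu_2\mu_3)^{1/3}(\mu_1\mu_3)^{1/3}(\mu_1\mu_2)^{1/3}\\ &\le(D_1D_2D_3)^{1/3}\le\bigl(|\Omega^*|\,M^{-r\eta(k)}\bigr)^{1/3}.\end{aligned}\tag{5}$$

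Finally, use $\min(a,a')\le a^{2/3}a'^{\,1/3}$, then the subadditivity of $t^{2/3}$ with (4) and (5), and then its concavity:

$$\begin{aligned}\varepsilon&\le\sum_{x\in\Omega^*}\min\bigl(\mu(x),|\Omega^*|^{-1}\bigr)\le|\Omega^*|^{-1/3}\sum_{x\in\Omega^*}\mu(x)^{2/3}\\ &\le M^{-r\eta(k)/3}\sum_\nu\theta_\nu^{2/3}\le\bigl(3^{|W|}\,s\,M^{-r\eta(k)}\bigr)^{1/3}.\end{aligned}$$

Cubing gives the theorem. ■

For fixed $\varepsilon$ this bound is tight. In the circuit of Theorem 3.2, multiply each indicator that contradicts $c_O$ by 0, and multiply the output by $1/\Pr\{c_O\}$. The result represents the posterior exactly and has size $O(n^{r\eta(k)})$.

## 5 CONCLUSIONS

For all fixed $k\ge2$ and $r\ge1$, we determined, up to a constant factor, the worst-case monotone circuit size for inference in BNs of unmoralized treewidth at most $k$ with $r$-symmetric CPTs. The exponent is $2rk$ for $k\le3$ and $r(2k+1)$ for $k\ge4$. Allowing a fixed total variation error does not reduce it for probabilistic circuits. Allowing negative constants reduces it to at most $r(k+1)$ for probability computation.

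Our results do not cover treewidth 1, circuits with division, or MPE circuits that are required to be correct only on ordinary observations. Two further questions seem worth pursuing. The first is how far below $r(k+1)$ the exponent falls for unrestricted arithmetic circuits. The second concerns Theorem 4.8, whose observation has exponentially small probability: does the same bound hold for approximating the prior distribution of some BN in this class?
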